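# How Many Noise Levels Does an Exact Flow Need to Denoise Itself?

Claude

*Autonomous unpublished manuscript*

## Abstract

STARFlow is trained on noisy latents, so its samples must be denoised. One score step computed from the flow gives blurry images, and the better remedies of Gu et al. (2025) use a separately trained network. We determine how far the one-step guarantee can be improved using flows alone. The sampler may query the exact triangular flow, its inverse and its density at $m$ fixed noise levels, the smallest being $\sigma$. The clean law is any distribution on $\mathbb R^D$ with second moment at most $D$. Error is the worst-case squared Wasserstein distance per coordinate, for which one step achieves $\Delta=\sigma^2/(1+\sigma^2)$. We prove that (1) beating $\Delta$ by any fixed fraction takes $e^{\Omega(D/m)}/D$ queries, even for adaptive samplers, and (2) $\mathrm{poly}(D)\,e^{O(D\log(2m)/m)}$ exact queries reach any fixed positive error when the levels lie in a fixed range. With a polynomial budget, one step is therefore asymptotically minimax optimal unless there are $\Omega(D/\log D)$ noise levels, and $D$ levels suffice to beat it.

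## 1 Introduction

Normalizing flows have become competitive image generators (Zhai et al., 2024; Gu et al., 2025). Their training relies on adding Gaussian noise to the data, which leaves noise in every sample. Gu et al. (2025, Appendix C.3) compare three ways of removing it at $\sigma=0.3$. One step along the flow's own score gives an FID of 2.96, a separate diffusion model gives 2.53, and a finetuned decoder gives 2.40. Chen et al. (2026) instead denoise in several steps, using the flow at several noise levels.

It is not obvious that any extra resource is needed. Gaussian convolution is injective, so a perfect flow at one level determines the clean distribution. A flow also offers more than a score: it has a likelihood, an invertible map and autoregressive conditionals, all of which can be evaluated anywhere. One might expect repeated evaluations, perhaps at a few noise levels, to remove what one step leaves behind.

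In this paper, we show that in the worst case they do not. With $m$ levels and $N$ exact queries, the best possible error is $(1-o(1))\sigma^2/(1+\sigma^2)$ whenever $m\log(ND)=o(D)$ and the budget covers one step. We also construct a sampler showing that this tradeoff is tight up to a logarithm in the exponent.

The difficulty is that the answers are exact. Noisy densities are analytic, so a change to the data cannot be confined to a region that the sampler never visits. Differences of exact answers can also amplify arbitrarily small signals. We handle this with a dimension-free inequality for signed sums of Gaussians, an interpolation argument that treats each noise level on its own block of coordinates, and a small random mask that hides the data from all queries at once.

## 2 Preliminaries

### 2.1 Flows on Noisy Latents

Let $\phi_v$ be the density of $\mathcal N(0,vI)$, in the dimension given by context, and let $\Phi$ be the standard normal distribution function. Write $\mu(f)=\int f\,d\mu$. The clean latent $Y$ has a law $p$ in

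$$\mathcal P_D=\{p\text{ on }\mathbb R^D:\ \mathbb E|Y|^2\le D\}.$$

Fix noise variances $\sigma^2=v_1<\dots<v_m$ and put $p_v=p*\phi_v$. The *exact triangular flow* for $X\sim p_v$ is the autoregressive map of Rosenblatt (1952):

$$z_d=\Phi^{-1}\big(\Pr[X_d\le x_d\mid X_{<d}=x_{<d}]\big),\qquad d=1,\dots,D. \tag{1}$$

At any of the $m$ levels and for any $d$, a sampler can make three kinds of query.

- **Forward:** given $x_{\le d}$, return $z_d$, at cost 1.
- **Inverse:** given $x_{<d}$ and $z_d$, return $x_d$, at cost 1.
- **Density:** return a partial derivative $\partial^\alpha$ of the marginal density $p_v(x_{\le d})$. The cost is $\prod_j(\alpha_j+1)$, the size of the corresponding finite-difference stencil.

Answers are exact real numbers. A sampler with budget $N\ge1$ is a randomized, adaptive, Borel measurable procedure that spends at most $N$ and outputs a point $\hat Y$. Other computation is free. Its *error* is

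$$\sup_{p\in\mathcal P_D}\ \frac1D\,W_2^2\big(\mathrm{law}(\hat Y),\,p\big).$$

All exact flows for $p_v$ have the same density. The model therefore also covers methods that use only the samples, likelihoods and scores of an exact multi-block flow.

### 2.2 Single-Step Denoising

The usual rule draws $X\sim p_{\sigma^2}$ and returns $X+\sigma^2\nabla\log p_{\sigma^2}(X)$, at cost $3D+1$. By Tweedie's formula this is $\mathbb E[Y\mid X]$. Its mean squared distance from $Y$ is at most that of $X/(1+\sigma^2)$, so its error is at most

$$\Delta=\frac{\sigma^2}{1+\sigma^2}.$$

## 3 The Cost of Self-Denoising

We state the lower bound in §3.1, the inequality behind it in §3.2, and the nearly matching sampler in §3.3.

### 3.1 Why Is One Step Hard to Beat?

> **Proposition 1.** For every $\sigma>0$ there is $c>0$ such that the following holds for all $D\ge2$, all $0<\lambda<1$ and all levels $\sigma^2=v_1<\dots<v_m$. If a sampler with budget $N$ has error at most $(1-\lambda)\Delta$, then
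> $$m\log(ND)\ \ge\ \frac{c\,\lambda^2}{\log(2/\lambda)}\,D .$$
> This remains true if the error is defined with $W_1$ in place of $W_2$.

*Sketch of Proof.* Put almost all the mass on a random codebook whose rate is just above the capacity of the channel with noise $\sigma$. A point chosen without knowledge of the codebook is at squared distance nearly $\Delta D$ from it.

The codebook alone is not a hard instance. For data on a centered sphere,

$$\mathbb E[Y\mid Y+\sqrt v Z=x]=\mathbb E[Y\mid Y+\sigma Z=\sigma^2x/v],\qquad Z\sim\mathcal N(0,I),$$

so one exact score gives the scores at all levels. We therefore add a mask of exponentially small mass, made of fixed measures with random Laplace weights. For each possible transcript, a tiny shift of these weights cancels the effect of the codebook exactly. The output is then nearly independent of the codebook. The full proof is in Appendices A.2–A.6. $\square$

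### 3.2 Signed Sums of Gaussians

The shift is small because a short signed sum of Gaussians cannot be much more concentrated than one Gaussian, whatever cancellations occur.

> **Proposition 2.** Let $F$ be a real linear combination of $n$ translates of $\phi_s$ on $\mathbb R^u$. Let $0<t<1$, $q=1/(1-t)$ and $W\sim\mathcal N(0,tsI)$. Suppose $A,E$ are Borel sets with $\Pr[y+W\in E]\le1/(16n^2)$ for every $y\in A$. Then
> $$\|F\mathbf 1_A\|_q\ \le\ 8n^2\,\|\phi_s\|_q\,\|F\mathbf 1_{E^c}\|_1 .$$
> In particular, $\|F\|_q\le8n^2\|\phi_s\|_q\|F\|_1$.

*Proof.* See Appendix A.1. $\square$

Taking $F=\phi_s$ shows that the factor $\|\phi_s\|_q$ is necessary. No further factor depends on the dimension, which is what gives the exact threshold $\Delta$. To handle $m$ variances, we apply the inequality on $O(m\log(2/\lambda))$ disjoint blocks of coordinates. Each block costs a polynomial factor, and this produces the term $m\log(ND)$.

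### 3.3 Extrapolating Below the Training Noise

> **Proposition 3.** Fix $\sigma>0$, $\lambda_0<1$ and $A\ge1$. There is $C$ such that the following holds. Let $D\ge2$ and $\sqrt{(\log D)/D}\le\lambda\le\lambda_0$, and let the levels satisfy $\sigma^2=v_1<\dots<v_m\le(1+A\lambda)\sigma^2$. Then some sampler has error at most $(1-\lambda)\Delta$ and budget
> $$\log N\ \le\ C\Big(\log D+\frac{\lambda^2D}{m}\log\frac{2m}{\lambda}\Big).$$

*Sketch of Proof.* The density $p_v(x)$ is analytic in $v$, and $O(\lambda^2D)$ interpolation conditions determine it accurately enough at lower variances. Spread these conditions over the $m$ levels. By the heat equation, each level then needs spatial derivatives of order $O(\lambda^2D/m)$. The extrapolated densities drive a reverse diffusion. The full proof is in Appendix B. $\square$

## 4 Consequences

**A fixed improvement.** Fix a target error in $(0,\Delta)$ and a range $[\sigma^2,\bar v]$ containing the levels. For large $D$, Propositions 1 and 3 show that the least sufficient budget $N^*$ satisfies

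$$c\,\frac Dm-\log D\ \le\ \log N^*\ \le\ C\Big(\frac Dm\log(2m)+\log D\Big).$$

| Number of levels | Least sufficient budget |
|---|---|
| Any constant, including one as in STARFlow | $e^{\Theta(D)}$ |
| $D^\beta$, with $0<\beta<1$ | Between $e^{\Omega(D^{1-\beta})}$ and $e^{O(D^{1-\beta}\log D)}$ |
| $o(D/\log D)$ | Superpolynomial |
| $\Omega(D)$ | Polynomial |

**A polynomial budget.** By Proposition 1, the relative gain $\lambda$ is $O(\sqrt{m/D}\,\log D)$ wherever the levels are placed. Suppose $\log D\le m\le D/4$ and the levels lie in $[\sigma^2,(1+\sqrt{m/D})\sigma^2]$. Then Proposition 3 achieves $\lambda=\sqrt{m/D}$ with polynomially many queries.

**A second network.** A stochastic decoder that samples $Y$ given $X$ has zero error. It can be trained on pairs of clean and noisy latents. Proposition 1 shows that, in the worst case, it cannot be simulated with polynomially many queries to exact flows at $o(D/\log D)$ levels.

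## 5 Related Work

**Denoising from a score.** The $O(\sigma)$ Wasserstein guarantee for one step is known (Saremi et al., 2023). Half-denoising (Hyvärinen, 2025) and higher-order rules (Liang, 2025) do better on smooth densities. Beyler and Bach (2025) show that the full step can be preferable on singular distributions. These works analyze particular rules. Proposition 1 applies to every adaptive rule, over a class with no smoothness assumption.

**Query lower bounds.** The closest work is that of Xun and Price (2026). They use hidden random codebooks to show that diffusion sampling with a polynomial budget needs $\widetilde\Omega(\sqrt D)$ noise levels. A later preprint (arXiv:2612.27482) also uses hidden codebooks to bound the number of score calls. Xun and Price's oracle returns approximate scores, and its allowed error hides the codebook. Our oracle is exact and includes the flow and its inverse, so the distribution itself must do the hiding. The tasks also differ, since we ask for accuracy below the smallest available noise level.

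**Techniques.** The codebook estimate is a soft-covering argument (Wyner, 1975; Han and Verdú, 1993). Shifting Laplace weights is the device behind the Laplace mechanism (Dwork et al., 2006). Proposition 2 is related to one-dimensional Nikolskii inequalities for shift-invariant spaces (see Erdélyi, 2016, Theorem 14.7) and to sharp inequalities for entire functions (Carlen, 1991). Its rank argument resembles the fooling-set bound of Dietzfelbinger et al. (1996). The product of projections in Appendix A.4 is a Boolean sum, as in Gordon (1971).

## 6 Conclusion and Limitation

Up to a logarithm in the exponent and polynomial factors, exact flows at $m$ levels in a fixed range need $e^{\Theta(D/m)}$ queries to improve the one-step guarantee by a fixed fraction.

The results are worst-case statements in Wasserstein distance, with unoptimized constants, and they do not predict FID on images. The lower bound concerns queries. It does not cover inspection of a network's weights, or the maps of flows other than (1). The upper bound relies on exact answers and serves to show tightness, rather than as a practical method. The factor $\log(2m)$ between the two exponents remains open.

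## References

- Anthony, M. and Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations.*
- Ball, K. (1989). Volumes of sections of cubes and related problems. *GAFA Seminar.*
- Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*
- Beyler, E. and Bach, F. (2025). Optimal denoising in score-based generative models: the role of data regularity. arXiv:2503.12966.
- Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM.*
- Carlen, E. (1991). Some integral identities and inequalities for entire functions and their application to the coherent state transform. *J. Funct. Anal.*
- Chen, T., Gu, J., Berthelot, D., Susskind, J. and Zhai, S. (2026). Normalizing flows with iterative denoising. arXiv:2604.20041.
- Dietzfelbinger, M., Hromkovič, J. and Schnitger, G. (1996). A comparison of two lower-bound methods for communication complexity. *Theoret. Comput. Sci.*
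- Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC.*
- Erdélyi, T. (2016). Inequalities for exponential sums. arXiv:1602.02315.
- Gordon, W. (1971). Blending-function methods of bivariate and multivariate interpolation and approximation. *SIAM J. Numer. Anal.*
- Gu, J. et al. (2025). STARFlow: scaling latent normalizing flows for high-resolution image synthesis. arXiv:2506.06276.
- Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory.*
- Haussler, D. and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete Comput. Geom.*
- Hyvärinen, A. (2025). A noise-corrected Langevin algorithm and sampling by half-denoising.
- Karpinski, M. and Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. Syst. Sci.*
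- Liang, T. (2025). Distributional shrinkage I. arXiv:2511.09500.
- Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.*
- Saremi, S., Park, J. W. and Bach, F. (2023). Chain of log-concave Markov chains.
- *Score accuracy and the query complexity of diffusion sampling* (2026). arXiv:2612.27482.
- von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*
- Wyner, A. (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory.*
- Xun, Z. and Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
- Zhai, S. et al. (2024). Normalizing flows are capable generative models. arXiv:2412.06329.

# Appendix

## A Derivation of the Lower Bound

We use four published results.

- **Geometric Brascamp–Lieb inequality** (Ball, 1989; Barthe, 1998). Let linear maps $B_j$ and numbers $c_j>0$ satisfy $B_jB_j^\top=I$ and $\sum_jc_jB_j^\top B_j=I$. Then $\int\prod_jf_j(B_jx)^{c_j}dx\le\prod_j(\int f_j)^{c_j}$ for all integrable $f_j\ge0$.
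- **VC bound** (Karpinski and Macintyre, 1997; Anthony and Bartlett, 1999, Theorem 8.14). Suppose a family of sets has $k$ real parameters, and membership is decided by $T$ arithmetic operations, comparisons and exponentials. Then its VC dimension is $O(k^2T^2)$.
- **Net theorem** (Haussler and Welzl, 1987; Blumer et al., 1989). Take such a family, of VC dimension $V\ge1$, a probability measure, and $0<\eta\le1/2$. Some set of $O(V\eta^{-1}\log(1/\eta))$ points meets every member of measure greater than $\eta$.
- **Moment inequality** (von Bahr and Esseen, 1965). Independent centered variables satisfy $\mathbb E|\sum_k\xi_k|^q\le2\sum_k\mathbb E|\xi_k|^q$ for $1\le q\le2$.

We also need a standard fact from linear algebra.

**Lemma 1.** Let $\ell_1,\dots,\ell_M$ be linear functionals on a finite-dimensional space $V$. There are $r\le\dim V$ distinct indices $j_i$ and vectors $e_i\in V$ with $\max_j|\ell_j(e_i)|\le1$ such that, for all $f\in V$, every $\ell_j$ vanishes on $f-\sum_{i\le r}\ell_{j_i}(f)e_i$.

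*Proof.* Pass to the quotient by the common kernel, of dimension $r$. Choose $r$ functionals whose determinant in a fixed basis has the largest absolute value, and let the $e_i$ represent their dual basis. By Cramer's rule, $|\ell_j(e_i)|$ is the ratio of another such absolute determinant to the largest one. $\square$

### A.1 Proof of Proposition 2

By scaling, assume $s=1$.

**Step 1: A rank bound.** Let $G(w)$ be a linear combination of $r$ functions $e^{\langle\xi,w\rangle}$, with $G(0)=1$. We claim that

$$\mathbb E\min\{1,|G(W)|^{1/2}\}\ge\frac1{4r}. \tag{2}$$

Draw $Z_1,\dots,Z_{2r}$ independently from $\mathcal N(0,tI/2)$. The matrix $G_{ij}=G(Z_i-Z_j)$ has unit diagonal and rank at most $r$. Call row $i$ dominant if $\sum_{j\ne i}|G_{ij}|<1$. The principal submatrix on the dominant rows is invertible, so at most $r$ rows are dominant.

Every other row has $\sum_{j\ne i}\min\{1,|G_{ij}|^{1/2}\}\ge1$. The sum over all $2r(2r-1)$ off-diagonal entries is thus at least $r$. Taking expectations gives (2).

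**Step 2: A pointwise bound.** For $y\in A$ with $F(y)\ne0$, put

$$G(w)=F(y+w)F(y-w)\,e^{|w|^2}/F(y)^2 .$$

The quadratic terms in $w$ cancel, so Step 1 applies with $r=n^2$. Discarding the events $y\pm W\in E$ removes at most $1/(8n^2)$ from (2). Let $H=|F|\mathbf 1_{E^c}$. Since $e^{|w|^2/2}\phi_t(w)=(2\pi t)^{-ut/2}\phi_t(w)^{1-t}$, we obtain

$$|F(y)|\le8n^2(2\pi t)^{-ut/2}\int\sqrt{H(y+w)H(y-w)}\ \phi_t(w)^{1-t}\,dw. \tag{3}$$

**Step 3: Integration.** By duality, $\|F\mathbf 1_A\|_q$ is the supremum of $\int_A|F|h^t$ over probability densities $h$. Insert (3) and substitute $y=\sqrt{1-t}\,a$ and $w=\sqrt t\,b$. The four maps

$$a,\qquad b,\qquad\sqrt{1-t}\,a+\sqrt t\,b,\qquad\sqrt{1-t}\,a-\sqrt t\,b,$$

with weights $t,\,1-t,\,\frac12,\,\frac12$, satisfy the geometric Brascamp–Lieb conditions. Hence

$$\int_A|F|h^t\le8n^2(2\pi t)^{-ut/2}\,(t(1-t))^{u/2}\,(1-t)^{-ut/2}\,t^{-u(1-t)/2}\,\|H\|_1 .$$

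The factors between $8n^2$ and $\|H\|_1$ multiply to $(2\pi)^{-ut/2}(1-t)^{u(1-t)/2}=\|\phi_1\|_q$. $\square$

### A.2 Setup for Proposition 1

Constants in the rest of Appendix A depend only on $\sigma$. We suppose that

$$m\log(ND)\log(2/\lambda)<c\lambda^2D \tag{4}$$

for a small enough $c$, and show that the error exceeds $(1-\lambda)\Delta$. Set

$$n=3N,\qquad t=\frac\lambda4,\qquad q=\frac1{1-t},\qquad\epsilon=\frac{t^2}{16},\qquad\rho=\frac{\epsilon\sqrt\Delta}2 .$$

Write $\mathrm{poly}$ for a quantity bounded by $(nD)^C$. By (4), each of the finitely many such quantities below is at most $e^{\epsilon D/2}$. We may also assume $m\le D$ and $\epsilon D\ge10$. In particular, $1/t$ and $1/\rho$ are $\mathrm{poly}$.

**Test functions.** A *basic function* on $\mathbb R^D$ has the form $\phi_{v_l}(x-y_{<d})\psi(y_d)$, where $1\le d\le D$ and $\psi$ is bounded and measurable. Let $\mathcal F$ be the class of linear combinations of at most $n$ basic functions.

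On $\mathbb R^u$, let $\mathcal G_u$ be the class of linear combinations of at most $n$ Gaussians $\phi_{v_l}(x-\cdot)$. Let $\mathcal G_u^l$ be the subclass that uses only level $l$.

**Cells.** Let $\mathcal I$ be the set of intervals $[j\rho,(j+1)\rho)$ contained in $[-\sqrt D,\sqrt D]$. A *cell* is a product of such intervals. Let $\gamma$ be the standard Gaussian measure, and $\gamma_Q$ its conditional law on $Q$. For $f$ on $\mathbb R^u$, define

$$\|f\|_*=\Big(\sum_{Q\in\mathcal I^u}\Big|\int_Qf\,d\gamma\Big|^q\Big)^{1/q},\qquad\theta=\rho^t(2\pi\Delta)^{-t/2}(1-t)^{(1-t)/2}.$$

For $u=0$, read $\|f\|_*=|f|$. This seminorm is multiplicative on tensor products. Hölder's inequality and the formula for $\|\phi_s\|_q$ give

$$\|f\|_*\le\rho^{ut}\big\|f\phi_1\mathbf 1_{[-\sqrt D,\sqrt D]^u}\big\|_q,\qquad\rho^{ut}\|\phi_s\|_q\le\theta^u\quad\text{for }s\ge\Delta. \tag{5}$$

**Detectors.** A *detector* for a class of functions is a finite list of finite positive measures $\nu_j$ such that

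$$\|f\|_*\le\max_j|\nu_j(f)|\quad\text{for every }f\text{ in the class}.$$

Its *weight* is the sum of their masses. All detectors below have length $e^{\mathrm{poly}}$ and are supported in $[-R,R]^u$, for one $R=\mathrm{poly}$ with $R\ge\sqrt D$.

### A.3 A Detector for One Level

**Lemma 2.** For $1\le u\le D$, the class $\mathcal G_u^l$ has a detector of weight at most $P\theta^u$, where $1\le P=\mathrm{poly}$. Only the zero function in the class is annihilated by all its measures.

*Proof.* Choose an integer $L=\mathrm{poly}$ with

$$2^{1-L}(t\Delta)^{-D/2}e^{D^2}\le1/(16n^2).$$

Choose $R$ so that the complement of $[-R,R]^D$ has Gaussian measure at most $2^{-L}$.

The sets $\{y\in[-R,R]^u:|f(y)|>h\}$, for $f\in\mathcal G_u^l$ and $h\ge0$, have VC dimension $\mathrm{poly}$. For each $k\le L$, take a nonempty $2^{-k}$-net $U_k\subset[-R,R]^u$ for these sets under $\gamma$. It has at most $2^k\,\mathrm{poly}$ points.

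Given $f$, put $h_k=\max_{U_k}|f|$. The set $\{|f|>h_k\}$ misses $U_k$, so

$$\gamma(|f|>h_k)\le2^{1-k}. \tag{6}$$

Let $E=\{|f|>h_L\}$. Partition $E^c$ according to the least $k$ with $|f|\le h_k$. Part $k$ has measure at most $2^{2-k}$, so

$$\int_{E^c}|f|\,d\gamma\le4L\max_k2^{-k}h_k.$$

The function $f\phi_1$ is a combination of $n$ translates of $\phi_s$, where $s=v_l/(1+v_l)\in[\Delta,1)$. For $y\in[-\sqrt D,\sqrt D]^u$,

$$\sup_z\frac{\phi_{ts}(z-y)}{\phi_1(z)}=(ts)^{-u/2}e^{|y|^2/(2(1-ts))}\le(t\Delta)^{-D/2}e^{D^2}.$$

By (6) and the choice of $L$, Proposition 2 applies with $A=[-\sqrt D,\sqrt D]^u$. Together with (5), it gives

$$\|f\|_*\le32n^2L\,\theta^u\max_k2^{-k}h_k .$$

The atoms of mass $32n^2L\theta^u2^{-k}$ at the points of $U_k$ therefore form the required detector. If they all annihilate $f$, then by (6) the analytic function $f$ vanishes on a set of positive measure. Hence $f=0$. $\square$

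### A.4 A Detector for All Levels

**Lemma 3.** For $0\le u\le D$, the class $\mathcal G_u$ has a detector of weight at most $e^{\epsilon D/2}\theta^u$.

*Proof.* **Step 1: Few coordinates.** Let $Z=\sum_{I\in\mathcal I}\sqrt{\gamma(I)}=O(\rho^{-1/2})$. Every $f$ satisfies

$$\|f\|_*\le\sum_Q\gamma(Q)|\gamma_Q(f)|\le Z^u\max_Q\sqrt{\gamma(Q)}\,|\gamma_Q(f)| .$$

This gives a detector of weight $Z^{2u}$. Since $\theta=\Omega(\rho)$, the weight is at most $B^u\theta^u$, where $B=(2/\lambda)^{C_1}$ for a constant $C_1\ge2$. Use this detector when

$$u<u_0:=\lceil\epsilon D/(8\log B)\rceil .$$

By (4), we have $m\le u_0\le D$ and $B^{u_0}\le e^{\epsilon D/4}$.

**Step 2: One block for each level.** For $u\ge u_0$ we use induction. Fix $m$ disjoint blocks of $b=\lfloor u/m\rfloor\ge u/(2m)$ coordinates. Place the detector for $\mathcal G_b^l$ on block $l$.

Let $f\in\mathcal G_u$. Each of its terms is a product over coordinates. Let $V_l\subset\mathcal G_b^l$ be the span of the block-$l$ factors of its level-$l$ terms. Lemmas 1 and 2 give an operator

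$$\Pi_lh=\sum_i\nu_{j_i}(h)\,e_i,\qquad\|e_i\|_*\le1,$$

that has at most $n$ terms and is the identity on $V_l$. Let $\Pi_l$ act on block $l$. These operators commute, and $\mathrm{Id}-\Pi_l$ annihilates every level-$l$ term of $f$. Thus $\prod_l(\mathrm{Id}-\Pi_l)f=0$, that is,

$$f=\sum_{\emptyset\ne S\subset[m]}(-1)^{|S|+1}\Big(\prod_{l\in S}\Pi_l\Big)f .$$

The summand for $S$ is a sum of at most $n^{|S|}$ tensor products. Each consists of one function $e_i$ on every block in $S$ and a function $f'$ of the remaining coordinates. Here $f'$ is obtained by integrating $f$ against one detector measure on each block in $S$, so $f'\in\mathcal G_{u-|S|b}$.

Let $\mathcal D_S$ list all products of one detector measure on each block in $S$ with one measure of the detector for $\mathcal G_{u-|S|b}$. This list does not depend on $f$. By multiplicativity,

$$\|f\|_*\le\sum_{S\ne\emptyset}n^{|S|}\max_{\nu\in\mathcal D_S}|\nu(f)| .$$

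We also have

$$\sum_{S\ne\emptyset}(2m)^{-|S|}\le e^{1/2}-1<\tfrac23. \tag{7}$$

Hence the union of the scaled lists $(2mn)^{|S|}\mathcal D_S$ is a detector for $\mathcal G_u$. Each induction step multiplies the length by at most $e^{\mathrm{poly}}$, and there are at most $D$ steps.

**Step 3: The weight.** Write the weight as $w(u)\theta^u$, and put $H=2mnP$. Then

$$w(u)\le\sum_{k=1}^m\binom mkH^k\,w(u-kb).$$

With $\beta=2m\log(2mH)$, we claim that for $u\ge u_0$,

$$w(u)\le3(1+H)^mB^{u_0}(u/u_0)^\beta .$$

The terms with $u-kb<u_0$ contribute at most $(1+H)^mB^{u_0}$, which is at most one third of this bound. For the other terms,

$$\big((u-kb)/u\big)^\beta\le e^{-k\beta/(2m)}=(2mH)^{-k}.$$

By induction and (7), they contribute at most two thirds. This proves the claim.

Finally, $\log(D/u_0)=O(\log(2/\lambda))$. By (4),

$$\log w(u)\le\epsilon D/4+O\big(m\log(nD)\log(2/\lambda)\big)\le\epsilon D/2.\qquad\square$$

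We next pass from Gaussians to the test functions of the autoregressive flow.

**Lemma 4.** There are signed measures $\mu_1,\dots,\mu_M$ on $\mathbb R^D$, each of total mass zero, such that with $T=\log(eMD)$,

$$\theta^{-D}\|f-\gamma(f)\|_*\le\max_j|\mu_j(f)|\quad\text{for all }f\in\mathcal F, \tag{8}$$

$$T\sum_j\int(1+|y|^2)\,d|\mu_j|\le e^{\epsilon D}. \tag{9}$$

*Proof.* For $I\in\mathcal I$, obtain $f_{d,I}$ from $f$ by integrating $y_d$ against $\gamma_I-\gamma$ and $y_{>d}$ against $\gamma$. This annihilates the basic functions with index below $d$. It turns each of the others into a multiple of a Gaussian in $y_{<d}$, at the same level. So $f_{d,I}\in\mathcal G_{d-1}$.

For $Q=I_1\times\dots\times I_D$, telescoping $\gamma_Q-\gamma$ over the coordinates gives

$$\int_Q(f-\gamma(f))\,d\gamma=\sum_{d=1}^D\gamma(I_d)\cdots\gamma(I_D)\int_{I_1\times\dots\times I_{d-1}}f_{d,I_d}\,d\gamma .$$

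By (5), $(\sum_I\gamma(I)^q)^{1/q}\le\theta$. Therefore

$$\|f-\gamma(f)\|_*\le\sum_d\theta^{D-d+1}\max_I\|f_{d,I}\|_* .$$

Take all the measures

$$D\,\theta^{-(d-1)}\ \nu\otimes(\gamma_I-\gamma)\otimes\gamma^{\otimes(D-d)},$$

where $d\le D$, $I\in\mathcal I$, and $\nu$ is in the detector for $\mathcal G_{d-1}$. They satisfy (8). Since $|\mathcal I|$, $R$ and $\log M$ are $\mathrm{poly}$, the left side of (9) is at most $\mathrm{poly}\cdot e^{\epsilon D/2}\le e^{\epsilon D}$. $\square$

### A.5 The Random Codebook

Let $\mathcal B$ be the set of cells contained in the centered ball of radius $e^{-\epsilon}\sqrt D$. Put

$$a=e^{-t}\sqrt\Delta,\qquad K=\lfloor(ae^{4\epsilon})^{-D}\rfloor\ge1 .$$

The codebook $\mathcal C=(Q_1,\dots,Q_K)$ consists of independent uniform elements of $\mathcal B$. Define

$$\pi_{\mathcal C}=\frac1K\sum_k\gamma_{Q_k},\qquad\pi_0=\mathbb E\,\pi_{\mathcal C},\qquad\ell_{\mathcal C}(y)=\min\Big\{1,\frac{\mathrm{dist}(y,\bigcup_kQ_k)}{a\sqrt D}\Big\}.$$

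**Lemma 5.** For every fixed $y\in\mathbb R^D$ and $f\in\mathcal F$,

$$\mathbb E\,\ell_{\mathcal C}(y)\ge1-e^{-\epsilon D},\qquad\mathbb E\,|(\pi_{\mathcal C}-\pi_0)(f)|\le8e^{-4\epsilon D}\max_j|\mu_j(f)| .$$

*Proof.* Cells have diameter $\rho\sqrt D$, and $e^{-\epsilon}-\rho\ge e^{-2\epsilon}$. So $\mathcal B$ covers the centered ball of radius $e^{-2\epsilon}\sqrt D$. A cell within distance $a\sqrt D$ of $y$ lies in the ball around $y$ of radius $(a+\rho)\sqrt D\le ae^\epsilon\sqrt D$. Comparing volumes, such cells form at most a fraction $(ae^{3\epsilon})^D$ of $\mathcal B$. A union bound proves the first claim.

Let $\Lambda=(\sqrt{2\pi e}/\rho)^D$. Every $Q\in\mathcal B$ has $\gamma(Q)\ge1/\Lambda$. By Stirling's formula, the ball of radius $\sqrt D$ has volume at least $(2\pi e)^{D/2}/\mathrm{poly}$. Thus $|\mathcal B|\ge\Lambda e^{-3\epsilon D}$. For $f_0=f-\gamma(f)$, it follows that

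$$\big(\mathbb E|\gamma_{Q_1}(f_0)|^q\big)^{1/q}\le\Lambda|\mathcal B|^{-1/q}\|f_0\|_*\le\Lambda^te^{3\epsilon D}\|f_0\|_* .$$

Centering and the moment inequality give

$$\mathbb E|(\pi_{\mathcal C}-\pi_0)(f)|\le4K^{-t}\Lambda^te^{3\epsilon D}\|f_0\|_* .$$

Using $\log(1-t)\le-t$ and $4t\le1$, we have

$$\Lambda^t\theta^D\le\big(\Delta^{-t/2}e^{t^2/2}\big)^D,\qquad K^{-t}\le2\big(\Delta^{t/2}e^{-t^2+\epsilon}\big)^D .$$

Since $t^2/2=8\epsilon$, the second claim follows from (8). $\square$

### A.6 Proof of Proposition 1

We first reduce exact answers to finitely many transcripts. The rounding may be arbitrarily fine, and no later bound depends on its precision.

**Lemma 6.** Fix a random $p$, a deterministic sampler with budget $N$, and $\eta>0$. There is a deterministic procedure with the following properties.

1. Its output is within $\eta$ of the sampler's output with probability at least $1-\eta$.
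2. It assigns one of finitely many transcripts $\tau$ to each probability measure, and outputs a point $\hat y_\tau$.
3. Each $\tau$ has a space $V_\tau$ spanned by at most $n$ basic functions. If two probability measures agree on $V_\tau$ and one has transcript $\tau$, so does the other.

*Proof.* Pad the run to $N$ rounds with free idle queries, and let $b_1,\dots,b_N$ be the random answers. A *step map* is a map that is constant on the boxes of a finite product partition into intervals, whose endpoints are not atoms of any $b_i$. Every Borel rule is a limit in probability of step maps. A step map is almost surely locally constant at the true answers. For fixed $p$, answers depend continuously on the real arguments of a query.

We work backward, allowing each requirement below to fail with probability $\eta/(2N+2)$. Replace the output rule by a step map accurate to $\eta$. Choose $\eta_N$ so that changing each answer by at most $\eta_N$ does not change this map. Then, for $i=N,\dots,1$:

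- Replace the $i$th query rule by a step map, and replace its finitely many derivative queries by divided differences. Do so accurately enough that, on input $b_{<i}$, the new query has the same cost and an answer within $\eta_i$ of $b_i$.
- Choose $\eta_{i-1}\le\eta_i$ so that changing each earlier answer by at most $\eta_{i-1}$ does not change the new query.

Stop and output $0$ if the budget would be exceeded. Forward induction on the rounds gives property 1.

The new procedure sees each answer only through a finite partition of $\mathbb R$ into intervals. Let $\tau$ record these intervals. This gives property 2.

A divided difference is determined by as many basic integrals as its cost. A forward answer is determined by two, namely $p_v(x_{<d})$ and $\int_{-\infty}^{x_d}p_v(x_{<d},x)\,dx$. By monotonicity, whether an inverse answer lies in a given interval is determined by the conditional distribution function at the two endpoints. This takes at most three basic integrals. Their test functions span $V_\tau$, which gives property 3. $\square$

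**Step 1: The hard distributions.** For $g\in[-T,T]^M$, define the mask

$$\mathsf M_g=e^{-2\epsilon D}\sum_j\big(T|\mu_j|+g_j\mu_j\big).$$

It is a positive measure, and its mass $\kappa$ does not depend on $g$. By (9), $\kappa\le e^{-\epsilon D}\le1/D$, and its second moment is at most $2e^{-\epsilon D}$. Put

$$p_{\mathcal C,g}=(1-\kappa)\pi_{\mathcal C}+\mathsf M_g,\qquad p_{0,g}=(1-\kappa)\pi_0+\mathsf M_g .$$

Both have second moment at most $e^{-2\epsilon}D+2e^{-\epsilon D}\le D$, so both lie in $\mathcal P_D$.

Draw the $g_j$ independently of each other and of $\mathcal C$, with density $\frac12e^{-|x|}$. Then $\Pr[\|g\|_\infty>T-1]\le1/D$.

**Step 2: A good sampler has small loss.** Suppose a sampler has error at most $(1-\lambda)\Delta$, in $W_2$ or in $W_1$. Its $W_1$ distance from every target is then at most $e^{-t}a\sqrt D$. The function $\ell_{\mathcal C}$ is $1/(a\sqrt D)$-Lipschitz, and $p_{\mathcal C,g}(\ell_{\mathcal C})\le\kappa$. So on every $p_{\mathcal C,g}$,

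$$\mathbb E\,\ell_{\mathcal C}(\hat Y)\le e^{-t}+1/D .$$

Average over $\mathcal C$ and over $g$ conditioned on $\|g\|_\infty\le T$. Fix a random seed that does no worse than the average, and apply Lemma 6 with small $\eta$. The resulting output $\hat y$ satisfies

$$\mathbb E\big[\ell_{\mathcal C}(\hat y(p_{\mathcal C,g}))\,;\ \|g\|_\infty\le T\big]\le e^{-t}+2/D. \tag{10}$$

**Step 3: Cancelling the codebook.** Fix a transcript $\tau$. Apply Lemma 1 to $V_\tau$ and the functionals $\mu_j$. The resulting $j_i$ and $e_i$ do not depend on $\mathcal C$. Define $h_\tau\in\mathbb R^M$ by

$$(h_\tau)_{j_i}=(1-\kappa)\,e^{2\epsilon D}\,(\pi_{\mathcal C}-\pi_0)(e_i),$$

with all other entries zero.

If every $\mu_j$ annihilates $f\in V_\tau$, then (8) gives $\gamma_Q(f)=\gamma(f)$ for every cell, so $(\pi_{\mathcal C}-\pi_0)(f)=0$. Lemma 1 therefore yields

$$(1-\kappa)(\pi_{\mathcal C}-\pi_0)(f)=e^{-2\epsilon D}\sum_j(h_\tau)_j\,\mu_j(f)\qquad\text{for all }f\in V_\tau .$$

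In other words, $p_{\mathcal C,g-h_\tau}$ and $p_{0,g}$ agree exactly on $V_\tau$. By Lemma 5,

$$\mathbb E\|h_\tau\|_1\le8ne^{-2\epsilon D}\le1/D .$$

**Step 4: Shifting the weights.** Let $E_\tau$ be the set of $g$ with $\|g\|_\infty\le T-1$ for which $p_{0,g}$ has transcript $\tau$. It does not depend on $\mathcal C$.

Fix $\mathcal C$ and suppose $\|h_\tau\|_1\le1$. Every $g\in E_\tau-h_\tau$ lies in $[-T,T]^M$, and by Step 3, $p_{\mathcal C,g}$ has transcript $\tau$. A shift by $h_\tau$ multiplies the Laplace density by at least $e^{-\|h_\tau\|_1}$ at every point. Hence

$$\Pr_g\big[\|g\|_\infty\le T\text{ and }p_{\mathcal C,g}\text{ has transcript }\tau\big]\ge(1-\|h_\tau\|_1)\Pr[E_\tau].$$

This inequality is trivial when $\|h_\tau\|_1>1$.

Multiply by $\ell_{\mathcal C}(\hat y_\tau)\in[0,1]$, average over $\mathcal C$, and sum over $\tau$. By Lemma 5, the left side of (10) is at least

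$$\sum_\tau\Pr[E_\tau]\big(\mathbb E\,\ell_{\mathcal C}(\hat y_\tau)-\mathbb E\|h_\tau\|_1\big)\ge(1-1/D)(1-2/D)\ge1-3/D .$$

So $t/2\le1-e^{-t}\le5/D$. This contradicts $tD>\epsilon D\ge10$. $\square$

## B Derivation of the Upper Bound

We prove Proposition 3. Constants now depend only on $\sigma,\lambda_0,A$, and the auxiliary notation of Appendix A is no longer in use. Define $v_*$ by

$$v_*/(1+v_*)=(1-\lambda)^2\Delta .$$

Then $\log(v_m/v_*)\le C_0\lambda$. Let $M=D^{C_1}$ for a large integer $C_1$, chosen in Step 3.

**Step 1: Extrapolating the density.** Let $K=\lceil C_2\lambda^2D\rceil$, $m'=\min\{m,K\}$ and $k=\lceil K/m'\rceil$. We use the first $m'$ levels.

The function $\zeta\mapsto p_{e^\zeta}(x)$ is analytic on the strip $|\mathrm{Im}\,\zeta|<\lambda$. On that strip,

$$\|p_{e^\zeta}\|_1\le\|\phi_{e^\zeta}\|_1=(\cos\mathrm{Im}\,\zeta)^{-D/2}\le e^{\lambda^2D/2}.$$

Fix $v\in[v_*,\sigma^2)$. The map $w=\tanh\big(\pi(\zeta-\log v)/(4\lambda)\big)$ sends the strip onto the unit disk. It sends $\log v$ to $0$, and each $\log v_l$ to a point $w_l\in(0,\varrho]$, where $\varrho=\tanh(\pi C_0/4)<1$. Write $H_x(w)=p_{e^{\zeta(w)}}(x)$ and

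$$B(w)=\prod_{l\le m'}\Big(\frac{w-w_l}{1-w_lw}\Big)^k .$$

For $\varrho<\beta<1$, the residue theorem gives

$$\frac1{2\pi i}\oint_{|w|=\beta}H_x(w)\frac{B(0)}{B(w)}\frac{dw}w=p_v(x)-\hat p_v(x),$$

where $\hat p_v(x)$ is minus the sum of the residues at the $w_l$. It is a known real linear combination of the variance derivatives of order below $k$ at the chosen levels.

Integrate the absolute value over $x$ and let $\beta\to1$. Since $|B|=1$ on the unit circle,

$$\|\hat p_v-p_v\|_1\le\varrho^Ke^{\lambda^2D/2}\le M^{-4}. \tag{11}$$

The last inequality holds for large $C_2$, because $\lambda^2D\ge\log D$. For $v=\sigma^2$, set $\hat p_v=p_v$.

By the heat equation $\partial_vp_v=\frac12\sum_d\partial_{x_d}^2p_v$, evaluating $\hat p_v(x)$ needs spatial derivatives of order at most $b=2(k-1)\le2K/m$. There are $\binom{D+b}b$ of them per level, and each costs at most $\binom{D+b}b$. For $b>0$ we have $\log\binom{D+b}b\le b\log(e(1+D/b))$, and the right side increases with $b$. One evaluation therefore costs at most

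$$O(D)\exp\Big(O\Big(\frac{\lambda^2D}m\log\frac{2m}\lambda\Big)\Big). \tag{12}$$

**Step 2: One reverse step.** Choose $\sigma^2=s_0>\dots>s_J=v_*$ with $s_{j-1}/s_j\le1+1/D$ and $J=O(D)$. Let $X_j$ be $Y$ plus an independent Brownian motion at time $s_j$. Then $(X_j)$ is a Markov chain. For consecutive variances $s>s'$ and $h=s-s'$, its transition density is

$$\phi_h(x'-x)\,r(x,x'),\qquad r(x,x')=p_{s'}(x')/p_s(x).$$

In this step, expectations refer to the proposal law $p_s(x)\phi_h(x'-x)$. Cauchy–Schwarz in the mixing variable $Y$, followed by a Gaussian integral, gives

$$\mathbb E\,r^2\le\iint\phi_h(x'-x)\frac{\phi_{s'}(x')^2}{\phi_s(x)}\,dx\,dx'=(s/s')^D\le e .$$

Let $\hat r$ be $\hat p_{s'}(x')/\hat p_s(x)$ clipped to $[0,M]$, with $\hat r=0$ if $\hat p_s(x)\le0$. By (11), $|\hat p_s(x)/p_s(x)-1|\le M^{-2}$ outside an event of probability at most $M^{-2}$. Outside that event,

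$$|\hat r-\min\{r,M\}|\le2\,\frac{|\hat p_{s'}(x')-p_{s'}(x')|}{p_s(x)}+\frac{2r}{M^2}.$$

Adding the exceptional event and the part of $r$ above $M$ gives

$$\mathbb E|\hat r-r|\le\frac2{M^4}+\frac2{M^2}+\frac1M+\frac eM\le\frac6M .$$

From $x$, the sampler draws up to $M^2$ proposals $x'\sim\mathcal N(x,hI)$ and accepts each with probability $\hat r/M$. It moves to the first accepted proposal, or stays at $x$ if there is none.

Put $\eta(x)=\mathbb E[\,|\hat r-r|\mid x]$. The law of an accepted point is within total variation distance $\eta(x)$ of the true transition. If $\eta(x)\le1/2$, all proposals are rejected with probability at most $e^{-M/2}\le1/M$. The error of the step in total variation is thus at most $3\eta(x)+1/M$, whose mean is at most $19/M$.

**Step 3: The output.** Draw $\hat X_0=X_0$ with $D$ inverse queries, take the $J$ steps, and output $\hat X_J/(1+v_*)$. Coupling the two chains step by step gives

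$$\Pr[\hat X_J\ne X_J]\le19J/M .$$

Each move of the sampler is no longer than the longest of $M^2$ Gaussian increments. So both $\hat X_J-X_0$ and $X_J-X_0$ have $L^4$ norm $O(J\sqrt{D+\log M})$. By Hölder's inequality,

$$\|\hat X_J-X_J\|_{L^2}=O\big((J/M)^{1/4}J\sqrt{D+\log M}\big).$$

Since $\lambda\sqrt D\ge\sqrt{\log2}$, we can choose $C_1$ so that this is at most $\frac\lambda2\sqrt{(1-\lambda_0)\Delta D}$.

Finally,

$$\mathbb E\,\Big|\frac{X_J}{1+v_*}-Y\Big|^2\le\frac{Dv_*}{1+v_*}=(1-\lambda)^2\Delta D .$$

The $W_2$ distance from the output to $p$ is therefore at most

$$\Big(1-\lambda+\frac\lambda2\sqrt{1-\lambda}\Big)\sqrt{\Delta D}\le\sqrt{(1-\lambda)\Delta D}.$$

The sampler makes at most $J(M^2+1)=D^{O(1)}$ density evaluations, each of cost (12). This gives the stated budget. $\square$
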